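# An elementary proof of ergodicity for the projected Langevin diffusion on a connected submanifold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the overdamped Langevin dynamics projected on a connected regular level set $\Sigma=\{q=0\}$ of $\mathbb R^n$. Ciccotti, Lelièvre and Vanden-Eijnden showed that its only equilibrium distribution is the Boltzmann-Gibbs distribution restricted to $\Sigma$. We give a self-contained proof, in any codimension, assuming that $q$ and the potential are $\mathcal C^2$ and that the restricted partition function is finite. Reversibility, absence of explosion, uniqueness and ergodicity all follow from one computation on the Poisson kernel written with the Euclidean distance of $\mathbb R^n$. The proof uses no divergence theorem, no curvature identity, no quoted regularity theory and no positivity of the transition function.

## Contents

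1. Introduction
2. Ergodicity of the projected diffusion

Bibliography

A. Existence of the diffusion for $\mathcal C^2$ constraints

## 1 Introduction

Constrained molecular simulations and free energy calculations lead to averages of the form

$$I_\Sigma(\phi)=\int_\Sigma\phi\,d\mu_\Sigma,\qquad d\mu_\Sigma=Z_\Sigma^{-1}e^{-\beta V}d\sigma_\Sigma. \tag{1.1}$$

Here $V$ is a potential, $\beta>0$ is the inverse temperature, and $\sigma_\Sigma$ is the surface measure on the set $\Sigma\subset\mathbb R^n$ where $N$ constraints $q_1,\dots,q_N$ vanish. In high dimension one estimates (1.1) by a time average along a process living on $\Sigma$. The process introduced for this purpose in [7, 4] is

$$dX_t=P(X_t)\Big(-\nabla V(X_t)\,dt+\sqrt{2\beta^{-1}}\,dW_t\Big)+\beta^{-1}H(X_t)\,dt, \tag{1.2}$$

where $P$ projects on the tangent space and $H$ is the normal drift that keeps $X_t$ on $\Sigma$. The method rests on the main theorem of Ciccotti, Lelièvre and Vanden-Eijnden [5, Propositions 2.1 and 2.2]: $\mu_\Sigma$ is the unique equilibrium distribution of (1.2).

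This note derives that theorem from the symmetry $|x-y|=|y-x|$ and a Taylor expansion of the constraints.

### 1.1 Summary of the main results

The theorem is restated as Proposition 2.1, under the assumptions of Section 1.3: $\mathcal C^2$ data, $\Sigma$ regular and connected, and $Z_\Sigma<\infty$. The statement includes the convergence of time averages. For unbounded observables this requires some care with the initial condition, as Remark 2.5 shows.

In Section 2.1, we introduce a symmetric approximate identity $k_\varepsilon(x,y)$ on $\Sigma$. The generator $L$ of (1.2), acting on $x$ or on $y$, satisfies

$$L_xk_\varepsilon\approx-\partial_\varepsilon^2k_\varepsilon,\qquad L_xk_\varepsilon\approx L_yk_\varepsilon .$$

In Section 2.2, we test the forward equation against $k_\varepsilon$. The first relation turns it into an ordinary differential inequality in $\varepsilon$, which produces densities. The second turns it into the backward equation, which produces reversibility. Section 2.3 concludes the proof, and Section 2.4 collects some remarks.

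### 1.2 Comparison with other approaches

The proof in [5] identifies $H$ with the mean curvature vector, then combines the backward Kolmogorov equation with the divergence theorem on $\Sigma$. Uniqueness is deduced from strict positivity of the transition function. The printed calculation is short because it takes several facts as known: this positivity, the smoothness of $x\mapsto\mathbf E_xf(X_t)$, the absence of explosion, and the validity of the divergence theorem for a field without compact support.

Later treatments also integrate by parts. For compact $\Sigma$, Zhang [17] identifies the generator with a weighted Laplace-Beltrami operator, and Sharma and Zhang [15] shorten the computation by passing to integrals over $\mathbb R^n$. Once this identification is made, one can appeal to the theory of weighted Laplacians on smooth complete manifolds of finite weighted volume. That theory rests on essential self-adjointness and parabolic regularity, and it already yields non-explosion (see Li [14, Chapters 2 and 3]). Another route is the regularity theory of elliptic equations for measures [3], surveyed in [13].

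The simplification here is that a single kernel computation replaces the geometric identities, the regularity theory and the positivity theorem together. Apart from the construction of solutions to (1.2), we use only calculus, Gronwall's lemma, Itô's formula, injectivity of the Laplace transform, martingale convergence and Birkhoff's theorem.

Several ingredients have well-known antecedents:

- Lemma 2.3 is a form of Weyl's lemma [16], and its commutator estimate follows an idea of Friedrichs [8].
- Testing against an explicit approximate fundamental solution is the parametrix idea; see [2] for a probabilistic version.
- Functions of the ambient distance are used in Allard's monotonicity formula [1] and, with a square-root weight like ours, in diffusion maps [6].
- The cutoff argument against explosion is in the spirit of Gaffney [9].
- Replacing irreducibility by continuity and connectedness is familiar for strong Feller processes; see [10, Section 3].

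What we have not found in the literature is Lemma 2.2(ii), and its use to obtain both regularity and reversibility without integrating by parts.

### 1.3 Main assumptions and notations

Let $0<N<n$ and $d=n-N$. We assume that:

- $V:\mathbb R^n\to\mathbb R$ and $q:\mathbb R^n\to\mathbb R^N$ are $\mathcal C^2$;
- $\Sigma=\{q=0\}$ is nonempty and connected, and $\nabla q_1,\dots,\nabla q_N$ are linearly independent on $\Sigma$;
- $Z_\Sigma=\int_\Sigma e^{-\beta V}d\sigma_\Sigma<\infty$.

All of these are assumed in [5], where the last one comes from a growth condition on $V$. The manifold need not be compact, and the uniform bound (1.10) of [5] is not needed.

We sum over repeated Greek indices and write $A:B=\sum_{i,j}A_{ij}B_{ij}$. With $G_{\alpha\gamma}=\nabla q_\alpha\cdot\nabla q_\gamma$, the coefficients of (1.2) are defined near $\Sigma$ by

$$Q=G^{-1}_{\alpha\gamma}\nabla q_\alpha\otimes\nabla q_\gamma,\qquad P=\mathrm{Id}-Q,\qquad H=-G^{-1}_{\alpha\gamma}\,(P:\nabla^2q_\gamma)\,\nabla q_\alpha .$$

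Thus (1.2) is equation (2.17) of [5] with the definition (2.16) written out. For $N=1$ it is equation (2.4) there.

Replacing $X_t$ by $X_{\beta t}$ and $V$ by $\beta V$, we may take $\beta=1$. We write $\mu=\mu_\Sigma$ and $\langle f,g\rangle=\int fg\,d\mu$. The generator and its product rule are

$$Lf=P:\nabla^2f+(H-P\nabla V)\cdot\nabla f,\qquad L(fg)=fLg+gLf+2P\nabla f\cdot\nabla g. \tag{1.3}$$

The definitions give $P\nabla q_\alpha=0$ and $Lq_\alpha=0$. By Itô's formula, a solution started on $\Sigma$ therefore stays on $\Sigma$.

Let $\tau_R$ be the first time at which $|X_t|\ge R$. Equation (1.2) has a unique solution up to the time $\zeta=\lim_{R\to\infty}\tau_R$, and this solution is Markov. For $q\in\mathcal C^3$ this is the usual theory for locally Lipschitz coefficients [11, Chapter IV]. Appendix A covers $q\in\mathcal C^2$.

Set $S_tf(x)=\mathbf E_x[f(X_t);\,t<\zeta]$. Itô's formula up to $\tau_R$, with $R\to\infty$, gives

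$$S_tf-f=\int_0^tS_sLf\,ds,\qquad f\in\mathcal C^2_c(\mathbb R^n). \tag{1.4}$$

We use Birkhoff's theorem in the following form [12, Chapter 10]. Let $X$ be a continuous stationary process with marginal $\mu$, whose shift-invariant events all have probability $0$ or $1$. If $\phi\in L^p(\mu)$ with $1\le p<\infty$, then $T^{-1}\int_0^T\phi(X_t)\,dt\to\int\phi\,d\mu$ almost surely and in $L^p$.

## 2 Ergodicity of the projected diffusion

**Proposition 2.1.** *Under the assumptions of Section 1.3, the following statements hold.*

*(i) From every starting point in $\Sigma$, the solution of (1.2) exists for all times.*

*(ii) The distribution $\mu_\Sigma$ is its unique invariant probability measure on $\Sigma$, and the diffusion is reversible with respect to $\mu_\Sigma$.*

*(iii) Let $\phi\in L^p(\mu_\Sigma)$ be a Borel function, with $1\le p<\infty$. For any law of $X_0$ on $\Sigma$ and any $t_0>0$,*

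$$\lim_{T\to\infty}\frac1T\int_{t_0}^T\phi(X_t)\,dt=I_\Sigma(\phi)\qquad\text{a.s.} \tag{2.1}$$

*One may take $t_0=0$ if $\phi$ is locally bounded, or if the law of $X_0$ is absolutely continuous with respect to $\mu_\Sigma$. If $X_0$ has law $\mu_\Sigma$, or if $\phi$ is bounded, the convergence with $t_0=0$ also holds in $L^p$.*

The proof occupies Section 2.3. It depends on two lemmas, which we establish first.

### 2.1 A symmetric kernel

For $x,y\in\mathbb R^n$ and $0<\varepsilon\le1$, define

$$k_\varepsilon(x,y)=\frac{c\,\varepsilon\;e^{(V(x)+V(y))/2}}{(\varepsilon^2+|x-y|^2)^{(d+1)/2}},\qquad c=Z_\Sigma\Big(\int_{\mathbb R^d}\frac{dv}{(1+|v|^2)^{(d+1)/2}}\Big)^{-1}.$$

Up to the weight, this is the Poisson kernel of $\mathbb R^d$, evaluated at the distance of $\mathbb R^n$. For each $\delta>0$, uniformly on bounded sets,

$$k_\varepsilon+|\nabla_xk_\varepsilon|=O(\varepsilon)\qquad\text{when }|x-y|\ge\delta. \tag{2.2}$$

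**Lemma 2.2.** *Let $K\subset\Sigma$ be compact.*

*(i) For $f\in\mathcal C_c(\Sigma)$, we have $\int k_\varepsilon(x,y)f(x)\,d\mu(x)\to f(y)$ as $\varepsilon\to0$, uniformly in $y\in K$.*

*(ii) There are a constant $C$ and a bounded nondecreasing function $\omega$, with $\omega(\delta)\to0$ as $\delta\to0$, such that for all $x,y\in K$ and $0<\varepsilon\le1$,*

$$|L_xk_\varepsilon+\partial_\varepsilon^2k_\varepsilon|\le Ck_\varepsilon,\qquad |L_xk_\varepsilon-L_yk_\varepsilon|\le\omega(|x-y|)\,k_\varepsilon. \tag{2.3}$$

**Proof.** Put $z=x-y$, $s=\varepsilon^2+|z|^2$ and $\rho=\varepsilon s^{-(d+1)/2}$.

(i) Fix $\eta>0$. For $\delta$ small and every $y\in K$, the set $\Sigma\cap\{|z|<\delta\}$ is a graph of slope at most $\eta$ over part of the tangent space at $y$. Distances to $y$ and areas then differ from their flat values by factors $1+O(\eta)$. Hence $cZ_\Sigma^{-1}\rho\,d\sigma_\Sigma$ gives this set the mass $1+O(\eta)+O(\varepsilon/\delta)$. The remaining factor $f(x)e^{(V(y)-V(x))/2}$ is continuous and equals $f(y)$ at $x=y$. The region $|z|\ge\delta$ contributes $O(\varepsilon)$ by (2.2).

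(ii) Let $u(x,y)=Q(x)z$ be the normal part of the chord $z$. Since $q(x)=q(y)=0$, Taylor's formula gives $\nabla q_\alpha(x)\cdot z=\frac12\nabla^2q_\alpha(x):z\otimes z+o(|z|^2)$. Therefore

$$u(x,y)=\tfrac12\,G^{-1}_{\alpha\gamma}(x)\,\big(\nabla^2q_\alpha(x):z\otimes z\big)\,\nabla q_\gamma(x)+o(|z|^2),$$

uniformly on $K\times K$. The main term is even in $z$ and has continuous coefficients, so

$$u(x,y)=O(|z|^2),\qquad u(x,y)-u(y,x)=o(|z|^2). \tag{2.4}$$

Next, with $P=P(x)$ and $\operatorname{tr}P=d$, differentiation gives $\nabla_x\rho=-(d+1)\rho z/s$ and

$$P:\nabla_x^2\rho=(d+1)\rho\Big(\frac{(d+3)|Pz|^2}{s^2}-\frac ds\Big),\qquad \partial_\varepsilon^2\rho=(d+1)\rho\Big(\frac{(d+3)\varepsilon^2}{s^2}-\frac3s\Big).$$

The weight $e^{V/2}$ cancels the tangential drift. Indeed, by (1.3),

$$L_x(e^{V/2}\rho)=e^{V/2}\big(P:\nabla_x^2\rho+H\cdot\nabla_x\rho+w\rho\big),$$

where $w=e^{-V/2}Le^{V/2}$ is continuous. We have $|Pz|^2+\varepsilon^2=s-|u|^2$, and $H\cdot z=H\cdot u$ because $H$ is normal. It follows that $(L_x+\partial_\varepsilon^2)k_\varepsilon=r_\varepsilon(x,y)\,k_\varepsilon$, with

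$$r_\varepsilon(x,y)=w(x)-(d+1)\,H(x)\cdot\frac us-(d+1)(d+3)\Big|\frac us\Big|^2. \tag{2.5}$$

Since $s\ge|z|^2$, (2.4) shows that $r_\varepsilon$ is bounded and that $r_\varepsilon(x,y)-r_\varepsilon(y,x)\to0$ as $|z|\to0$, both uniformly in $\varepsilon$. The first fact is the first inequality of (2.3). The second gives the other inequality, because the symmetry of $k_\varepsilon$ implies

$$L_xk_\varepsilon-L_yk_\varepsilon=\big(r_\varepsilon(x,y)-r_\varepsilon(y,x)\big)k_\varepsilon.\qquad∎$$

### 2.2 The forward equation

Let $\lambda\ge0$, and let $\nu$ and $m$ be finite nonnegative measures on $\Sigma$. Consider the equation

$$\int(\lambda f-Lf)\,d\nu=\int f\,dm\qquad\text{for all }f\in\mathcal C_c^2(\mathbb R^n). \tag{2.6}$$

By (1.4), it holds in two cases:

- $\lambda>0$ and $\nu=\int_0^\infty e^{-\lambda t}\,mS_t\,dt$;
- $\lambda=0$, $m=0$, and $\nu$ is invariant.

**Lemma 2.3.** *If (2.6) holds, then $\nu$ is absolutely continuous with respect to $\mu$. If moreover $m=g\mu$ with $0\le g\in\mathcal C_c(\Sigma)$, then $\nu=h\mu$ with $h$ continuous, and*

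$$h\ge\int_0^\infty e^{-\lambda t}S_tg\,dt\qquad\text{on }\Sigma. \tag{2.7}$$

**Proof.** Fix $R>0$, let $B=\Sigma\cap\{|y|\le R\}$, and take $0\le\theta\in\mathcal C_c^2(\mathbb R^n)$ equal to $1$ on $\{|x|\le R+1\}$. We use Lemma 2.2 with $K=\Sigma\cap\operatorname{supp}\theta$. Define

$$h_\varepsilon(y)=\int\theta(x)k_\varepsilon(x,y)\,d\nu(x),\qquad g_\varepsilon(y)=\int\theta(x)k_\varepsilon(x,y)\,dm(x).$$

Take $f=\theta k_\varepsilon(\cdot,y)$ in (2.6). By (2.2), the terms containing derivatives of $\theta$ are $O(\varepsilon)$. Thus, uniformly in $y\in B$,

$$\int\theta\,L_xk_\varepsilon\,d\nu=\lambda h_\varepsilon-g_\varepsilon+O(\varepsilon). \tag{2.8}$$

*The density.* By (2.8) and the first inequality of (2.3),

$$|\partial_\varepsilon^2h_\varepsilon|\le C(h_\varepsilon+g_\varepsilon+1)\qquad\text{on }B.$$

At $\varepsilon=1$, both $h_\varepsilon$ and $\partial_\varepsilon h_\varepsilon$ are bounded on $B$. For each $y\in B$, Gronwall's lemma applied from $\varepsilon=1$ downwards gives

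$$h_\varepsilon+|\partial_\varepsilon h_\varepsilon|\le\Psi:=C'\Big(1+\int_0^1g_\eta\,d\eta\Big),\qquad\text{so that}\qquad|h_\varepsilon-h_{\varepsilon'}|\le|\varepsilon-\varepsilon'|\,\Psi .$$

By Fubini's theorem and Lemma 2.2(i), the integrals $\int_Bg_\eta\,d\mu$ are bounded uniformly in $\eta$. Hence $\Psi\in L^1(B,\mu)$, and $h_\varepsilon$ has a limit $h$ in $L^1(B,\mu)$.

For $f\in\mathcal C_c(\Sigma)$ supported in $B$, the same two facts give $\int fh_\varepsilon\,d\mu\to\int f\,d\nu$. So $\nu=h\mu$ on $\Sigma\cap\{|y|<R\}$, and $R$ is arbitrary.

Suppose now that $m=g\mu$. Then $g_\varepsilon\to g$ uniformly on $B$, and $\Psi$ is bounded. So $h_\varepsilon\to h$ uniformly on $B$, and $h$ is continuous. The densities obtained for different $R$ agree, since $\mu$ charges every nonempty open subset of $\Sigma$.

*The lower bound.* Subtracting $Lh_\varepsilon=\int\theta L_yk_\varepsilon\,d\nu$ from (2.8), we get

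$$(\lambda-L)h_\varepsilon=g_\varepsilon+\int\theta\,(L_xk_\varepsilon-L_yk_\varepsilon)\,d\nu+O(\varepsilon).$$

Split the integral at $|x-y|=\delta$. By (2.2) and the second inequality of (2.3), its absolute value is at most $\omega(\delta)h_\varepsilon+C_\delta\,\varepsilon$. As $h_\varepsilon$ is uniformly bounded on $B$, it follows that $(\lambda-L)h_\varepsilon\to g$ uniformly on $B$.

The function $h_\varepsilon$ is nonnegative and $\mathcal C^2$. For $x\in\Sigma$ with $|x|<R$, Itô's formula therefore yields

$$h_\varepsilon(x)\ge\mathbf E_x\int_0^{T\wedge\tau_R}e^{-\lambda t}\,(\lambda-L)h_\varepsilon(X_t)\,dt .$$

Letting $\varepsilon\to0$, and then $T,R\to\infty$, gives (2.7). ∎

### 2.3 Proof of Proposition 2.1

*Step 1: symmetry.* Let $f,g\in\mathcal C_c(\Sigma)$ be nonnegative, and let $\lambda>0$. Apply Lemma 2.3 to $\nu=\int_0^\infty e^{-\lambda t}(g\mu)S_t\,dt$ and integrate (2.7) against $f\mu$:

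$$\int_0^\infty e^{-\lambda t}\langle g,S_tf\rangle\,dt=\int f\,d\nu\ge\int_0^\infty e^{-\lambda t}\langle f,S_tg\rangle\,dt .$$

Exchanging $f$ and $g$ shows that this is an equality. The integrands are right-continuous in $t$, so injectivity of the Laplace transform gives

$$\langle g,S_tf\rangle=\langle f,S_tg\rangle\qquad\text{for all }t\ge0. \tag{2.9}$$

Thus the finite measure $\mu(dx)S_t(x,dy)$ is symmetric, and (2.9) holds for all bounded Borel $f$ and $g$.

We also record what Lemma 2.3 says for $m=\delta_x$ and $\lambda=1$. For every $x\in\Sigma$ and every Borel set $D$,

$$\mu(D)=0\quad\Longrightarrow\quad S_t\mathbf 1_D(x)=0\ \text{ for a.e. }t. \tag{2.10}$$

*Step 2: no explosion.* Differentiating (2.9) at $t=0$ with (1.4) gives $\langle g,Lf\rangle=\langle f,Lg\rangle$ for $f,g\in\mathcal C^2_c(\mathbb R^n)$. Taking $g=1$ near the support of $f$ shows that $\int Lf\,d\mu=0$. For $f=\chi^2$ with $\chi\in\mathcal C_c^2(\mathbb R^n)$, this reads $-\langle\chi,L\chi\rangle=\int|P\nabla\chi|^2d\mu$.

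Let $a(t)=\langle\chi,\chi-S_t\chi\rangle$. By symmetry, $2a(t)-a(2t)=\|\chi-S_t\chi\|_{L^2(\mu)}^2\ge0$. Hence

$$a(t)\le\lim_{j\to\infty}2^ja(2^{-j}t)=-t\langle\chi,L\chi\rangle\le t\sup|\nabla\chi|^2 .$$

Symmetry and the inequality $2\chi(x)\chi(y)\le\chi(x)^2+\chi(y)^2$ also give $\langle\chi,S_t\chi\rangle\le\langle\chi^2,S_t1\rangle$. Therefore

$$\langle\chi^2,1-S_t1\rangle\le a(t)\le t\sup|\nabla\chi|^2 .$$

Take $\chi=\chi_0(\cdot/R)$ with $\chi_0(0)=1$, and let $R\to\infty$. We obtain $S_t1=1$ $\mu$-a.e., so the set $D=\{x:\mathbf P_x(\zeta<\infty)>0\}$ is $\mu$-null.

For any $x\in\Sigma$, the Markov property and (2.10) now give $\mathbf P_x(t<\zeta<\infty)\le S_t\mathbf 1_D(x)=0$ for a.e. $t$. Letting $t\to0$ along such times proves (i). Taking $g=1$ in (2.9) then shows that $\mu$ is invariant, and (2.9) itself is reversibility.

*Step 3: ergodicity.* Let $A$ be a shift-invariant set of paths, and put $v(x)=\mathbf P_x(A)$, so that $S_tv=v$. Under $\mathbf P_\mu$, the martingale $v(X_j)=\mathbf P_\mu(A\mid\mathcal F_j)$ converges to $\mathbf 1_A$ as $j\to\infty$, while its law does not depend on $j$. Hence $v\in\{0,1\}$ $\mu$-a.e.

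By (2.9), the measure $v\mu$ is invariant. Lemma 2.3 with $\lambda=0$ and $g=0$ shows that $v$ agrees $\mu$-a.e. with a continuous function. This function takes only the values $0$ and $1$, because $\mu$ has full support. It is constant because $\Sigma$ is connected. Thus $\mathbf P_\mu(A)\in\{0,1\}$.

*Step 4: time averages and uniqueness.* By Step 3 and Birkhoff's theorem, (2.1) holds with $t_0=0$ under $\mathbf P_\mu$, almost surely and in $L^p$. It therefore holds $\mathbf P_x$-a.s. for all $x$ outside a $\mu$-null set $D$. This covers absolutely continuous initial laws.

For an arbitrary $x\in\Sigma$, (2.10) provides arbitrarily small times $t_0$ at which $X_{t_0}\notin D$ almost surely. The Markov property at these times gives (2.1) for every $t_0>0$, and integration in $x$ extends it to any initial law. If $\phi$ is locally bounded, the integral over $[0,t_0]$ is finite and can be added. If $\phi$ is bounded, dominated convergence gives convergence in $L^p$. This proves (iii).

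Finally, let $X_0$ have an invariant law $\nu$. Taking expectations in (2.1) for bounded $\phi$ gives $\int\phi\,d\nu=I_\Sigma(\phi)$. So $\nu=\mu$, which completes (ii). ∎

### 2.4 Remarks and generalizations

**Remark 2.4 (The role of $H$).** The formula for $H$ was used only to check that $X_t$ stays on $\Sigma$. After that, we needed only that $H$ is continuous and normal. Its interpretation as a mean curvature plays no part, and the argument is the same in every codimension.

**Remark 2.5 (Initial conditions).** Formula (2.5) of [5] asserts the convergence of time averages for $\phi\in L^p(\mu_\Sigma)$, $p>1$, without specifying the law of $X_0$. Some proviso, such as those in Proposition 2.1(iii), is necessary.

To see this, let $\Sigma$ be a hyperplane through the origin with $d\ge3$. Take $V=|x|^2/2$, $X_0=0$ and $\phi=|x|^{-2}$, which lies in $L^p(\mu_\Sigma)$ for $p<d/2$. By the law of the iterated logarithm, $|X_t|^2=O(t\ln\ln(1/t))$ almost surely as $t\to0$. Hence $\int_0^T\phi(X_t)\,dt=\infty$ for every $T>0$.

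**Remark 2.6 (Weighted distributions).** Let $f>0$ be $\mathcal C^2$, with $\int_\Sigma fe^{-\beta V}d\sigma_\Sigma<\infty$. Proposition 2.1 applied to the potential $V-\beta^{-1}\ln f$ gives the corresponding statements for the distribution proportional to $fe^{-\beta V}d\sigma_\Sigma$. These are the distributions used for free energy calculations in [5, Sections 2.3 and 4].

## A Existence of the diffusion for $\mathcal C^2$ constraints

When $q$ is only $\mathcal C^2$, the coefficients $P$ and $P\nabla V$ are still $\mathcal C^1$, but $H$ is merely continuous. We check that (1.2) remains well posed up to $\zeta$, using two standard facts [11, Chapter IV]:

- an equation with bounded continuous coefficients has a weak solution;
- weak existence and pathwise uniqueness yield a unique strong solution, which is a Markov process.

Take a smooth cutoff $\kappa$, compactly supported in $\{\det G>0\}$ and equal to $1$ near $\Sigma\cap\{|x|\le R\}$. Multiply the noise in (1.2) by $\kappa$ and the drift by $\kappa^2$. The new equation has a weak solution. Its generator is $\kappa^2L$, so any solution started on $\Sigma$ stays on $\Sigma$.

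Since $H$ is normal, the Taylor estimate (2.4) gives, for $x,y$ in a compact subset of $\Sigma$,

$$(x-y)\cdot\big(\kappa^2H(x)-\kappa^2H(y)\big)=\kappa^2H(x)\cdot u(x,y)+\kappa^2H(y)\cdot u(y,x)\le C|x-y|^2 .$$

The other coefficients are Lipschitz. For two solutions $X$ and $Y$ with the same starting point and the same noise, Itô's formula therefore gives

$$\mathbf E|X_t-Y_t|^2\le C\int_0^t\mathbf E|X_s-Y_s|^2\,ds,$$

and $X=Y$ by Gronwall's lemma. The same estimate, stopped when either process reaches $\{|x|\ge R\}$, shows that the solution up to $\tau_R$ is unique and does not depend on $\kappa$. These solutions patch together into the solution of (1.2) on $[0,\zeta)$.
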